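\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\per}{{\rm per}}

\begin{document}

\title{A Tiling Proof of the Thermodynamic Limit for Spatially Coupled Satisfiability and Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hassani, Macris and Urbanke proved that, for random $K$-SAT and $Q$-coloring, a periodic spatially coupled chain and the individual model have the same limiting ground state energy per node. We give a short, self-contained proof. Each layer of a large chain is tiled with copies of a small chain of arbitrary shape. Jensen's inequality then shows that, up to an explicit error, the large chain has the lower average energy per node. Since the two shapes can be exchanged, this one inequality gives both the existence and the equality of the limits. It takes the place of the three interpolations and the approximate superadditivity lemma behind the original proof. The argument also applies to the free energy of periodic chains, and to $K$-XORSAT with $K$ even.
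\end{abstract}

\section{Introduction}

Spatial coupling comes from coding theory \cite{FZ}. Copies of a sparse random system are placed along a line and allowed to interact within a finite window. For suitable codes this raises the threshold of iterative decoding to essentially the optimal threshold of a single copy \cite{KRU}. Hassani, Macris and Urbanke \cite{HMU} carried the construction over to random Constraint Satisfaction Problems (CSP). Their main theorem, Theorem 2 of \cite{HMU}, says that for satisfiability (SAT) and coloring (COL) the limiting ground state energy is unchanged by coupling. A lower bound on the static threshold of an infinitely long chain is therefore a lower bound for the individual model. This theorem is our subject. The saturation of the survey propagation threshold, which \cite{HMU} supports by numerical and heuristic arguments, is not addressed here.

Let us recall how the theorem is proved in \cite{HMU}. The existence of the limit for the individual model is taken from Bayati, Gamarnik and Tetali \cite{BGT}. It rests on a combinatorial form of the interpolation method \cite{GT}, \cite{FL} and on a lemma about nearly superadditive sequences. Next, three auxiliary ensembles, called connected, ring and disconnected, are introduced and related to the ensembles of interest. A second interpolation bounds the energy of the ring from below by that of the connected ensemble, and a third bounds it from above by that of the disconnected one. The later proof for codes by Giurgiu, Macris and Urbanke \cite{GMU} has the same plan: it compares the chain with two uncoupled systems and uses the superadditivity lemma. We know of no proof in the literature that departs from this plan.

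Our observation is that {\it a whole periodic chain fits inside one layer of another}. The windows of a periodic chain average to the uniform distribution on its nodes. So if we tile the layers of a large chain with copies of a small one, each large window becomes a mixture of small windows, whatever the two lengths and window sizes may be. Convexity turns this into the inequality
\begin{equation}\label{idea}
\limsup\,(\text{energy of one shape})\ \leq\ \liminf\,(\text{energy of any shape}),
\end{equation}
where energies are per node and the layer sizes tend to infinity. The individual model is the chain of length one. Hence \eqref{idea} contains the upper bound, the lower bound and the existence of both limits. There is no second comparison to make, and no limit theorem is needed as an input. The complete proof is in subsection \ref{mainproof}. It uses only Jensen's inequality and the variance of a sum of independent indicators.

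Two ingredients are borrowed. The convexity computation with frozen variables is the one in \cite{BGT} and \cite{HMU}, and applying Jensen's inequality to one constraint after another is their interpolation in compressed form. Gamarnik \cite{Gam} and Salez \cite{Sal} singled out convexity as the property that drives the method. Cutting a system into blocks of fixed size is also classical. It underlies Fekete's lemma and the work of Lebowitz and Penrose \cite{LP}, and Franz and Toninelli \cite{FT} combined it with interpolation for Kac spin glasses. What we add is the use of arbitrary coupled chains as the blocks, which makes the comparison symmetric.

Section \ref{setting} gives the definitions and statements, and section \ref{proofs} the proofs. Positive temperature and XORSAT with even $K$ are treated in appendix \ref{A}.

\section{General Setting}\label{setting}

The ensembles are those of \cite{HMU}. We describe them through the distribution from which each constraint draws its variables.

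\subsection{K-Satisfiability and Q-Coloring}

Let $V$ be a finite set of nodes, carrying variables $x_i$ in a finite alphabet $\mathcal X$, and let $p$ be a probability distribution on $V$. A {\it $p$-constraint} is a random constraint whose nodes $i_1,\dots,i_K$ are drawn independently from $p$. Repetitions are allowed.

\vskip 0.2cm
\noindent{\it The $K$-SAT problem.} Here $\mathcal X=\{0,1\}$. Each of $x_{i_1},\dots,x_{i_K}$ is negated independently with probability $\frac12$, and the constraint is the disjunction of the resulting literals.

\vskip 0.2cm
\noindent{\it The $Q$-COL problem.} Here $|\mathcal X|=Q$ and $K=2$, and the constraint is $x_{i_1}\neq x_{i_2}$.

\vskip 0.2cm
An instance $G$ is a finite list of constraints on $V$. Let $\mathcal H_G(\underline x)$ be the number of them violated by $\underline x\in\mathcal X^V$. The {\it ground state energy} is
\[
\en(G)=\min_{\underline x}\mathcal H_G(\underline x).
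\]
It vanishes when there are no constraints, and it is additive over instances on disjoint sets of nodes. Adding one constraint raises it by an amount in $[0,1]$.

\subsection{Individual and coupled ensembles}

Fix a density $\alpha\geq0$ and positive integers $N,L,w$, and put $M=\lfloor\alpha N\rfloor$. We write $u_A$ for the uniform distribution on a set $A$.

The {\it periodic chain} $(N,L,w)$ has a node set $V$ made of disjoint {\it layers} $V_z$, $z\in\mathbb Z/L\mathbb Z$, with $N$ nodes each. Its {\it windows} are the distributions
\begin{equation}\label{window}
p_z=\frac1w\sum_{k=0}^{w-1}u_{V_{z+k}}.
\end{equation}
An instance $G$ has $M$ $p_z$-constraints for each position $z$, all independent. We set
\[
e^\per_{N,L,w}(\alpha)=\frac1{NL}\,\E[\en(G)].
\]
The {\it individual ensemble} is the case $L=w=1$, and $e_N(\alpha)=e^\per_{N,1,1}(\alpha)$. All these energies lie in $[0,\alpha]$. The main proof uses just two properties of the windows:
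\begin{equation}\label{balance}
\text{each $p_z$ is constant on each layer,}\qquad \frac1L\sum_z p_z=u_V.
\end{equation}

The {\it open chain} has layers $V_1,\dots,V_{L+w-1}$ and $M$ $p_z$-constraints for each $z=1,\dots,L$, with the indices in \eqref{window} no longer reduced modulo $L$. Its average ground state energy, divided by $NL$, is denoted by $e_{N,L,w}(\alpha)$.

\subsection{Static phase transition threshold}

The next two theorems are numbered as in \cite{HMU}. The first is their elementary boundary estimate, in a one-sided form. It is needed only to pass to open chains.

\begin{Theorem}[Open and periodic chains]\label{boundary}
For $K$-SAT and $Q$-COL, and all $\alpha,N,L,w$,
\[
0\leq e^\per_{N,L,w}(\alpha)-e_{N,L,w}(\alpha)\leq\frac{\alpha(w-1)}{L}.
\]
\end{Theorem}

\begin{Theorem}[Thermodynamic limit]\label{main}
For $K$-SAT and for $Q$-COL there is a non-decreasing, $1$-Lipschitz function $e$ on $[0,+\infty)$ such that, for all $\alpha\geq0$ and $L,w\geq1$,
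\[
\lim_{N\to+\infty}e^\per_{N,L,w}(\alpha)=\lim_{N\to+\infty}e_N(\alpha)=e(\alpha).
\]
\end{Theorem}

Since the equality holds for each $L$, it also holds after $L\to+\infty$, which is the form displayed in \cite{HMU}. We derive it from the following inequality. Put $\varepsilon_n=(1+\sqrt{\alpha n})/n$.

\begin{Proposition}[Comparison of any two periodic chains]\label{tiling}
For $K$-SAT and $Q$-COL, all $\alpha\geq0$, and all positive integers $N,L,w$ and $n,L',w'$,
\begin{equation}\label{key}
e^\per_{N,L,w}(\alpha)\leq e^\per_{n,L',w'}(\alpha)+\varepsilon_n+\frac{\alpha nL'}{N}.
\end{equation}
\end{Proposition}

To state the consequence for open chains we use the following thresholds.

\begin{Definition}[Static thresholds]
For the individual ensemble and the open chain, respectively,
\[
\alpha_s=\sup\{\alpha\mid e(\alpha)=0\},\qquad
\alpha_{s,L,w}=\sup\{\alpha\mid \lim_{N\to+\infty}e_{N,L,w}(\alpha)=0\}.
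\]
\end{Definition}

\begin{Corollary}\label{threshold}
For $K$-SAT and $Q$-COL the limit $\lim_{N\to+\infty}e_{N,L,w}(\alpha)$ exists for all $\alpha,L,w$. For fixed $w$,
\[
\lim_{L\to+\infty}\lim_{N\to+\infty}e_{N,L,w}(\alpha)=e(\alpha),\qquad
\lim_{L\to+\infty}\alpha_{s,L,w}=\alpha_s.
\]
\end{Corollary}

\noindent{\bf Remark about exact satisfiability.} These thresholds are defined by the vanishing of the energy per node. For individual $K$-SAT with $K\geq3$, Carenini \cite{Car} recently proved that exact satisfiability has a limiting threshold, and Panchenko \cite{Pan} identified it with $\alpha_s$. We do not use these results.

\section{Proofs of theorems \ref{boundary} and \ref{main}}\label{proofs}

We omit the argument $\alpha$ when it is fixed.

\subsection{Proof of theorem \ref{boundary}}

Identifying the layers of an open instance whose positions agree modulo $L$ produces a periodic instance. Every assignment of the periodic instance lifts to an assignment of the open one with the same energy, which gives the left inequality. Conversely, restrict an optimal assignment of the open instance to $V_1,\dots,V_L$ and use it on the periodic instance. Only constraints with $z+w-1>L$ can change status, and there are at most $(w-1)M$ of them. \qed

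\subsection{Proof of theorem \ref{main}}\label{mainproof}

Let $\Phi(p^1,\dots,p^s)$ be the average ground state energy of $s$ independent constraints on $V$, the $a$-th being a $p^a$-constraint.

\begin{Lemma}[Convexity, after \cite{BGT}]\label{convex}
Let $P^1,\dots,P^s$ be independent random distributions on $V$, with $\E[P^a]=p^a$. Then, for $K$-SAT and $Q$-COL,
\[
\Phi(p^1,\dots,p^s)\leq\E[\Phi(P^1,\dots,P^s)].
\]
\end{Lemma}

\begin{proof}
Fix all constraints but one, and let $S$ be the set of their optimal assignments. Energies are integers, so the remaining constraint raises $\en$ by one if every assignment in $S$ violates it, and by zero otherwise. For a $p$-constraint the first case has probability
\begin{equation}\label{pi}
\pi_S(p)=\Bigl(\frac{p(\mathcal F)}2\Bigr)^K\quad\text{for SAT},\qquad
\pi_S(p)=\sum_j p(\mathcal F_j)^2\quad\text{for COL}.
\end{equation}
Here $\mathcal F$ is the set of nodes whose value is the same throughout $S$, and the $\mathcal F_j$ are the classes of the relation ``$x_i=x_{i'}$ for all $\underline x\in S$''. Both expressions are convex in $p$. Averaging over the fixed constraints shows that $\Phi$ is convex in each argument separately. Now apply Jensen's inequality to the independent arguments $P^1,\dots,P^s$ in turn.
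\end{proof}

\begin{proof}[Proof of proposition \ref{tiling}]
Call $(N,L,w)$ the large chain and $(n,L',w')$ the small chain.

\vskip 0.15cm
\noindent{\it Tiling.} In each layer of the large chain choose $\lfloor N/(nL')\rfloor$ disjoint sets of $nL'$ nodes, called {\it tiles}. Let $t$ be the total number of tiles and $R$ the set of uncovered nodes, so that
\begin{equation}\label{sizes}
t\,nL'\leq NL,\qquad |R|\leq L\,nL'.
\end{equation}
Identify each tile with the node set of the small chain. It then consists of $L'$ small layers, which we call {\it cells}. To each cell $B$ corresponds a window $q_B$ of the small chain, supported on the tile containing $B$. We claim that
\begin{equation}\label{mixture}
p_z=\sum_{B}p_z(B)\,q_B+\sum_{i\in R}p_z(i)\,\delta_i,
\end{equation}
where $\delta_i$ is the point mass at $i$. Indeed, a tile $T$ lies in one layer, so $p_z$ is constant on $T$ and gives each of its cells the mass $p_z(T)/L'$. By \eqref{balance} for the small chain, these cells together contribute $p_z(T)u_T$ to the right side, and this is the restriction of $p_z$ to $T$.

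Build an instance $G'$ by following the mixture \eqref{mixture}. For every $z$, each of the $M$ constraints at position $z$ independently chooses a cell $B$ with probability $p_z(B)$, or a node $i\in R$ with probability $p_z(i)$. It is then drawn as a $q_B$-constraint or a $\delta_i$-constraint, respectively. By lemma \ref{convex},
\begin{equation}\label{jensen}
NL\,e^\per_{N,L,w}\leq\E[\en(G')].
\end{equation}

\vskip 0.15cm
\noindent{\it Counting.} Let $X_B$ be the number of constraints that choose $B$, and $X_R$ the number that choose a node of $R$. By \eqref{balance} for the large chain,
\[
\E[X_B]=\frac{Mn}{N}\leq\alpha n,\qquad \E[X_R]=\frac{M|R|}{N}\leq\alpha|R|.
\]
As $X_B$ is a sum of independent indicators, its variance is at most $\alpha n$. Put $m=\lfloor\alpha n\rfloor$. Then $m\geq\E[X_B]-1$, and so
\[
\E[(X_B-m)^+]\leq1+\E\bigl|X_B-\E[X_B]\bigr|\leq 1+\sqrt{\alpha n}=n\varepsilon_n.
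\]
Delete the constraints that chose a node of $R$. For each cell $B$, keep the first $m$ constraints that chose it, and add fresh $q_B$-constraints if there are fewer than $m$. The resulting instance $G''$ satisfies
\[
\en(G')\leq\en(G'')+\sum_B(X_B-m)^++X_R.
\]
Conditionally on the choices, $G''$ has exactly $m$ independent $q_B$-constraints for each of the $tL'$ cells. It is thus a disjoint union of $t$ instances of the small chain, together with isolated nodes. Taking expectations and using \eqref{jensen},
\[
NL\,e^\per_{N,L,w}\leq t\,nL'\bigl(e^\per_{n,L',w'}+\varepsilon_n\bigr)+\alpha|R|.
\]
By \eqref{sizes}, this gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
In \eqref{key} let $N\to+\infty$ and then $n\to+\infty$. For any two shapes $(L,w)$ and $(L',w')$ we obtain
\[
\limsup_{N\to+\infty}e^\per_{N,L,w}\leq\liminf_{n\to+\infty}e^\per_{n,L',w'}.
\]
Taking the shapes equal shows that each limit exists. Exchanging them shows that all the limits agree. Call their common value $e(\alpha)$.

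Raising the density from $\alpha$ to $\alpha'$ adds $\lfloor\alpha'N\rfloor-\lfloor\alpha N\rfloor$ constraints to the individual ensemble. Hence $0\leq e_N(\alpha')-e_N(\alpha)\leq\alpha'-\alpha+1/N$, and $e$ is non-decreasing and $1$-Lipschitz.
\end{proof}

\subsection{Proof of corollary \ref{threshold}}

For the existence of the limit we tile the open chain with smaller open chains of the same shape. Choose $t=\lfloor N/n\rfloor$ disjoint cells of $n$ nodes in each layer, and let $R$ be the set of uncovered nodes. The $j$-th cells of all the layers form the node set of an open chain with layer size $n$. Call its windows $q_{j,z}$. In place of \eqref{mixture} we have
\[
p_z=\frac nN\sum_{j=1}^t q_{j,z}+\sum_{i\in R}p_z(i)\,\delta_i,\qquad p_z(R)\leq \frac nN.
\]
Each of the $tL$ windows $q_{j,z}$ is chosen by a ${\rm Bi}(M,n/N)$ number of constraints, and $\E[X_R]\leq\alpha nL$. Lemma \ref{convex} and the counting step therefore give
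\[
e_{N,L,w}\leq e_{n,L,w}+\varepsilon_n+\frac{\alpha n}{N}.
\]
Letting $N$ and then $n$ tend to infinity shows that $e_{L,w}(\alpha)=\lim_N e_{N,L,w}(\alpha)$ exists. It is non-decreasing in $\alpha$, and theorems \ref{boundary} and \ref{main} give
\[
e(\alpha)-\frac{\alpha(w-1)}L\leq e_{L,w}(\alpha)\leq e(\alpha).
\]
This proves the first limit, and also $\alpha_{s,L,w}\geq\alpha_s$. If $\alpha>\alpha_s$ then $e(\alpha)>0$, so for large $L$ we have $e_{L,w}(\alpha)>0$ and hence $\alpha_{s,L,w}\leq\alpha$. \qed

\section{Conclusion}

For $K$-SAT and $Q$-COL, the existence of the thermodynamic limit and its invariance under periodic coupling are two cases of the inequality \eqref{key}. The geometry of the chain enters only through \eqref{balance}. Theorem \ref{main} therefore holds, with the same proof, for windows $p_z=\sum_y A_{zy}u_{V_y}$ given by any fixed doubly stochastic matrix $A$. This includes non-uniform windows and tori of any dimension. A comparable statement for convex, balanced, fully connected spin glasses is proved by Bates and Sohn \cite{BS}.

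The type of constraint enters only through the convexity of $\pi_S$. For XORSAT with odd $K\geq3$ this convexity fails, and our argument, like that of \cite{HMU}, does not cover that case.

\appendix

\section{Free energy}\label{A}

The same tiling recovers Theorems 4 and 5 of \cite{HMU}. In $K$-XORSAT the alphabet is $\{0,1\}$, and a constraint requires $x_{i_1}\oplus\dots\oplus x_{i_K}=b$ for an independent fair bit $b$. For $0<\beta<+\infty$ and an instance $G$ of the periodic chain, set
\[
Z_G=\sum_{\underline x}e^{-\beta\mathcal H_G(\underline x)},\qquad
f^\per_{N,L,w}(\alpha,\beta)=-\frac1{\beta NL}\,\E[\ln Z_G].
\]

\begin{Theorem}[Free energy and XORSAT]\label{free}
For $K$-SAT, $Q$-COL, and $K$-XORSAT with $K$ even, the limit $\lim_{N\to+\infty}f^\per_{N,L,w}(\alpha,\beta)$ exists, does not depend on $L$ or $w$, and is continuous on $\{\alpha\geq0,\ \beta>0\}$. Theorem \ref{main} also holds for $K$-XORSAT with $K$ even.
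\end{Theorem}

\begin{proof}
We check convexity by the standard expansions used in \cite{FL} and \cite{HMU}. For any non-empty $S\subseteq\mathcal X^V$, let $\pi_S(p)$ be the probability that a $p$-constraint is violated by every member of $S$. For SAT and COL it is given by \eqref{pi}. For XORSAT, the indicator that $\underline x$ violates the constraint is $\frac12\bigl(1-(-1)^{b+x_{i_1}+\dots+x_{i_K}}\bigr)$. Multiplying over $S$ and averaging gives
\[
\pi_S(p)=2^{-|S|}\sum_{\substack{A\subseteq S\\ |A|\ {\rm even}}}
\Bigl(\sum_{i\in V}p(i)\prod_{\underline x\in A}(-1)^{x_i}\Bigr)^K,
\]
which is convex for even $K$. Subsection \ref{mainproof} then applies unchanged, and this proves the last assertion.

At positive temperature replace $\en$ by $\en_\beta(G)=-\beta^{-1}\ln\bigl(|\mathcal X|^{-|V|}Z_G\bigr)$. Like $\en$, it vanishes without constraints, is additive, and has increments in $[0,1]$. If $c$ is a $p$-constraint, expanding the logarithm gives
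\[
\E_c[\en_\beta(G\cup c)]-\en_\beta(G)=\frac1\beta\sum_{r\geq1}\frac{(1-e^{-\beta})^r}{r}
\bigl\langle\pi_{\{\underline x^{(1)},\dots,\underline x^{(r)}\}}(p)\bigr\rangle,
\]
where the bracket averages over $r$ independent samples from the Gibbs measure $e^{-\beta\mathcal H_G}/Z_G$. The right side is convex in $p$. So lemma \ref{convex}, and with it the rest of subsection \ref{mainproof}, holds for $\en_\beta$. The average of $\en_\beta$ per node is $f^\per_{N,L,w}+\beta^{-1}\ln|\mathcal X|$. Hence the limit of $f^\per_{N,L,w}$ exists, is independent of $(L,w)$, and is $1$-Lipschitz in $\alpha$. Finally, the derivative of $\beta f^\per_{N,L,w}$ in $\beta$ is $\E\langle\mathcal H_G\rangle/(NL)\in[0,\alpha]$, which gives joint continuity.
\end{proof}

\end{document}
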